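\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\Sym}{\mathbb{S}^{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title{THE SIGN OF CURVATURE FOR PARAMETERIZED METRICS ON COVARIANCE MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature bounds enter many global guarantees for Riemannian optimization. On
covariance matrices the Euclidean, Bures--Wasserstein and affine-invariant
metrics have zero, nonnegative and nonpositive sectional curvature. Li, Mishra,
Jawanpuria and Mostajeran recently placed all three in the family defined by
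$X^{p}LX^{q}+X^{q}LX^{p}=U$. We ask which members of that family have curvature
of one sign. For matrices of size $n\geq3$ they are exactly those with
$p,q\in\{0,1,2\}$. This follows from a classification of all smooth homogeneous
kernel metrics. Up to scale and a matrix power, only the three named metrics, the
log-Euclidean metric and two one-parameter families have curvature of one sign.
One of these families deforms the affine-invariant metric and reverses its sign:
the weight $xy+c(x-y)^{2}$ is nonnegatively curved exactly when $c\geq1/3$. We
also find the members whose curvature is bounded on either side, and we prove an
experimental observation of Thanwerdas and Pennec.
\end{abstract}

\noindent\textbf{Keywords:} Covariance matrices, Riemannian optimization, kernel
metrics, sectional curvature, Cheeger deformation

\section{INTRODUCTION}

A Riemannian metric on the cone $\SPD$ of symmetric positive-definite matrices
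affects an optimization method in two ways. Near a solution it sets the condition
number of the Hessian. Away from the solution it acts through its sectional
curvature, which controls the triangle inequalities used in convergence proofs
\cite{zhang}. The three usual metrics are well behaved in this second respect.
The Euclidean metric is flat, the affine-invariant metric is nonpositively curved
\cite{bhatia}, and the Bures--Wasserstein (BW) metric is nonnegatively curved
\cite{takatsu}. Han et al.\ \cite{han} use the last fact to obtain better
constants for descent in BW geometry.

Li et al.\ \cite{li} join these metrics in a family with two real parameters
$(p,q)$ and tune the parameters to the objective. Their analysis takes place at a
critical point, where the derivatives of the metric drop out, so curvature plays
no part in it. One may then ask what tuning does to the curvature. Since the
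family passes continuously through a flat, a nonnegatively curved and a
nonpositively curved metric, one might expect the $(p,q)$ plane to contain a
region of each sign.

The family lies in the class of \emph{kernel metrics} of Hiai and Petz
\cite{hiai}, who determine which metrics built from means are pullbacks of the
Euclidean or the affine-invariant metric. Thanwerdas and Pennec \cite{tp-inv}
collect the curvature formulas of the classical kernel metrics. In
\cite{tp-mixed} they compute the curvature of the mixed-power-Euclidean family
and exhibit negatively curved planes. They also find experimentally that positive
curvature occurs outside the log-Euclidean, power-Euclidean and power-affine
cases. Closest to this work, Lesniewski \cite{les} shows that for $n\geq3$ the
Wigner--Yanase metric is the only monotone metric on density matrices with
constant, or even bounded, sectional curvature. Those are kernel metrics of
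degree one. We know of no earlier classification by the sign of the curvature.

\textbf{Contributions.} For every $n\geq3$ we classify the homogeneous kernel
metrics whose sectional curvature has one sign (Theorem~\ref{thm:main} and
Table~\ref{tab:list}). The weight is an arbitrary smooth homogeneous function of
any degree. In the $(p,q)$ plane the expected regions reduce to nine points,
which represent six metrics. We show that shrinking the affine-invariant metric
along rotations makes it nonnegatively curved, and we find the exact threshold
and the exact range of the curvature. The member $(2,0)$ lies past that
threshold. Finally, we determine the members that have a curvature bound, prove
the observation of \cite{tp-mixed}, and sharpen the boundedness theorem of
\cite{les} for $n\geq4$.

\section{HOMOGENEOUS KERNEL METRICS}
\label{sec:setup}

\textbf{The metric.}
A \emph{weight} is a smooth symmetric function $\phi:(0,\infty)^{2}\to(0,\infty)$.
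For $X=P\diag(d_1,\dots,d_n)P^{\top}$ with $P$ orthogonal, and for $U,V$ in the
space $\Sym$ of symmetric matrices, its kernel metric \cite{hiai} is
\begin{equation}
g^{\phi}_X(U,V)=\sum_{i,j}
\frac{(P^{\top}UP)_{ij}\,(P^{\top}VP)_{ij}}{\phi(d_i,d_j)} .
\label{eq:kernel}
\end{equation}
Throughout, $\phi$ is homogeneous of some real degree $r$, so that
$\phi(tx,ty)=t^{r}\phi(x,y)$. A constant factor does not affect the sign of the
curvature, and we normalize $\phi(1,1)=1$. With this normalization the member
$(p,q)$ of \cite{li} has weight $\tfrac12(x^{p}y^{q}+x^{q}y^{p})$ and degree
$r=p+q$.

Write $\Rm(U,V)=g(R(U,V)V,U)$, which is the sectional curvature when $U$ and $V$
are orthonormal. The curvature \emph{has one sign} if $\Rm\geq0$ everywhere or
$\Rm\leq0$ everywhere. On matrices, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$
are the Frobenius inner product and norm.

\textbf{The profile.}
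Put $\beta=1-r/2$. By homogeneity,
\begin{equation}
\phi(x,y)=(x-y)^{2}(xy)^{-\beta}F\bigl(\log\tfrac xy\bigr),\qquad
F(u)=\frac{\phi(e^{u/2},e^{-u/2})}{4\sinh^{2}(u/2)} .
\label{eq:profile}
\end{equation}
We call $F$ the \emph{profile}. It is even and positive, and $u^{2}F(u)$ extends
smoothly to $u=0$ with value $1$. The pair $(\beta,F)$ determines the metric. The
basic profiles are
\[
F_\theta(u)=\frac{\theta^{2}}{4\sinh^{2}(\theta u/2)}\quad(\theta\neq0),\qquad
F_0(u)=u^{-2}.
\]
The member $(p,q)$ has profile
\begin{equation}
F(u)=\cosh(au/2)\,F_1(u),\qquad a=|p-q| .
\label{eq:pqprofile}
\end{equation}

\textbf{Matrix powers.}
Let $\theta\neq0$. Pulling $g^{\phi}$ back by $X\mapsto X^{\theta}$ and dividing
by $\theta^{2}$ gives the kernel metric with weight
$\theta^{2}\phi(x^{\theta},y^{\theta})(x-y)^{2}/(x^{\theta}-y^{\theta})^{2}$
\cite[Theorem~1.3]{hiai}. On pairs this operation is
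\begin{equation}
\bigl(\beta,\ F(u)\bigr)\ \longmapsto\
\bigl(\theta\beta,\ \theta^{2}F(\theta u)\bigr),
\label{eq:power}
\end{equation}
and it preserves the signs of all sectional curvatures.

\textbf{Named metrics.}
The Euclidean, BW and affine-invariant metrics are the pairs $(1,F_1)$,
$(\tfrac12,\cosh(u/2)F_1)$ and $(0,F_1)$. Their images under \eqref{eq:power} are
the power-Euclidean, Alpha-Procrustes \cite{minh} and power-affine metrics. The
log-Euclidean metric is $(0,F_0)$, and it is flat. These fill the first three
rows of Table~\ref{tab:list}, whose curvature signs are therefore known. Our aim
is to establish the fourth row and to show that there is no other.

\begin{table}[t]
\centering
\caption{The homogeneous kernel metrics with curvature of one sign for $n\geq3$.
Here $\beta=1-r/2$. The last column lists the members with $p\geq q$.}
\label{tab:list}
\medskip
\small
\begin{tabular}{@{}lllcl@{}}
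\toprule
metric & $\beta$ & profile & curvature & $(p,q)$\\
\midrule
power- or log-Euclidean & any & $F_\beta$ & $=0$ & $(0,0),(2,2)$\\
Alpha-Procrustes & $\neq0$ & $\cosh(\beta u)F_{2\beta}$ & $\geq0$ & $(1,0),(2,1)$\\
power-affine & $0$ & $F_\theta$, $\theta>0$ & $\leq0$ & $(1,1)$\\
Cheeger deformation & $0$ & $F_\theta+c$, $c>0$, $3c\geq\theta^{2}$ & $\geq0$ & $(2,0)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Reduction to $n=3$.}
The block-diagonal matrices $\mathbb S^{3}_{++}\times\mathbb S^{n-3}_{++}$ are the
fixed points of conjugation by $\diag(I_3,-I_{n-3})$, which is an isometry. They
form a totally geodesic submanifold, on which \eqref{eq:kernel} is a product
metric. Every sectional curvature that occurs for $n=3$ thus occurs for all
$n\geq3$.

\section{THE ROLE OF HOMOGENEITY IN THE SIGN OF CURVATURE}
\label{sec:obstruction}

Every kernel metric has flat planes, namely those tangent to the diagonal
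matrices. Expanding the curvature around a flat plane is a standard test of its
sign \cite{petersen}. Here homogeneity supplies a way of tilting the plane for
which the quadratic term vanishes. The cubic term must then vanish too, and this
is a functional equation for the profile.

Let $n=3$ and let $X=PDP^{\top}$ have distinct eigenvalues $d_i=e^{\ell_i}$. Near
$X$ we use $\ell$ and $P$ as coordinates. Below, $(i,j,k)$ is a cyclic permutation
of $(1,2,3)$. Put $\Theta=P^{\top}\dd P$ and $\sigma_i=\Theta_{jk}$. The identity
$\dd\Theta=-\Theta\wedge\Theta$ reads $\dd\sigma_i=\sigma_j\wedge\sigma_k$. Since
$P^{\top}\dd X\,P=\dd D+[\Theta,D]$, the metric is
\begin{equation}
g=\sum_{m}\dd s_m^{2}+\sum_{i}w_i^{2}\sigma_i^{2},\qquad
w_i^{2}=\frac{2(d_j-d_k)^{2}}{\phi(d_j,d_k)}
=\frac{2e^{\beta(\ell_j+\ell_k)}}{F_{jk}} .
\label{eq:polar}
\end{equation}
Here $w_i>0$, $F_{jk}=F(\ell_j-\ell_k)$, and $s_m=e^{\beta\ell_m}/\beta$, with
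$s_m=\ell_m$ when $\beta=0$. Let $\nabla$ and $\nabla^{2}$ be the gradient and
Hessian in the flat coordinates $s$, and let $e_i$ be the unit vector dual to
$w_i\sigma_i$. Define
\begin{equation}
C_i=\frac{w_j^{2}+w_k^{2}-w_i^{2}}{2w_jw_k},\qquad
K_i=\frac{C_i-C_jC_k}{w_jw_k}-\nabla\log w_j\cdot\nabla\log w_k .
\label{eq:CK}
\end{equation}

\begin{proposition}[Curvature at a simple spectrum]
\label{prop:curv}
Write $U\wedge V=\zeta+\sum_i z_i\wedge e_i+\sum_i\mu_i\,e_j\wedge e_k$, where the
bivector $\zeta$ and the vectors $z_i$ involve only the directions
$\partial/\partial s_m$. Then
\begin{equation}
\Rm(U,V)=\sum_{i}\Bigl[-\frac{\nabla^{2}w_i(z_i,z_i)}{w_i}
+2\mu_i\frac{\dd C_i(z_i)}{w_i}+\mu_i^{2}K_i\Bigr].
\label{eq:curv}
\end{equation}
\end{proposition}

\begin{proof}
We use Cartan's equations $\dd\vartheta_A=-\sum_B\omega_{AB}\wedge\vartheta_B$ and
$\Omega=\dd\omega+\omega\wedge\omega$ in the orthonormal coframe
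$\vartheta_{\bar m}=\dd s_m$, $\vartheta_i=w_i\sigma_i$. The definition of $C_i$
gives the two identities
\[
w_i=C_kw_j+C_jw_k,\qquad
\dd w_i-C_k\,\dd w_j-C_j\,\dd w_k=-\frac{w_jw_k}{w_i}\,\dd C_i .
\]
Let a comma denote differentiation in $s$. By the first identity, the skew matrix
of connection forms is
\[
\omega_{\bar l\bar m}=0,\qquad \omega_{i\bar m}=w_{i,m}\,\sigma_i,\qquad
\omega_{jk}=C_i\,\sigma_i .
\]
Hence $\Omega_{\bar l\bar m}=0$ and, using the second identity,
\begin{align*}
\Omega_{\bar m i}&=-\dd w_{i,m}\wedge\sigma_i
+\frac{w_jw_k}{w_i}\,C_{i,m}\,\sigma_j\wedge\sigma_k,\\
\Omega_{jk}&=\dd C_i\wedge\sigma_i
+(C_i-C_jC_k-\nabla w_j\cdot\nabla w_k)\,\sigma_j\wedge\sigma_k .
\end{align*}
Now $\Rm(U,V)=\sum_{i,m}\dd s_m(z_i)\,\Omega_{\bar m i}(U,V)
+\sum_i\mu_i\,\Omega_{jk}(U,V)$, which is \eqref{eq:curv}.
\end{proof}

Write $\partial_i=\partial/\partial\ell_i$, and for distinct
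$\ell_1,\ell_2,\ell_3$ set
\begin{equation}
\Delta=\sum_{i}\partial_i\bigl(e^{-\beta\ell_i}F_{ij}F_{ik}\bigr).
\label{eq:Delta}
\end{equation}

\begin{proposition}[Cubic obstruction]
\label{prop:cubic}
For $U=\partial_1+\varepsilon(e_3-e_2)$ and $V=\partial_2+\varepsilon(e_1-e_3)$,
\begin{equation}
\Rm(U,V)=-\frac{w_1w_2w_3}{4(\det X)^{\beta}}\,\Delta\,\varepsilon^{3}
+(K_1+K_2+K_3)\,\varepsilon^{4}.
\label{eq:cubic}
\end{equation}
In particular, both signs of curvature occur at every point where $\Delta\neq0$.
\end{proposition}

\begin{proof}
Let $\rho=\partial_1+\partial_2+\partial_3$ be the generator of $X\mapsto tX$.
Expanding $U\wedge V$ gives
\[
z_1=\varepsilon\partial_1,\qquad z_2=\varepsilon\partial_2,\qquad
z_3=\varepsilon(\partial_3-\rho),\qquad \mu_1=\mu_2=\mu_3=\varepsilon^{2}.
\]
The function $w_i$ does not depend on $s_i$, so $\partial_i$ lies in the kernel
of $\nabla^{2}w_i$. It is homogeneous of degree one in $s$ when $\beta\neq0$, and
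invariant under translation along $(1,1,1)$ when $\beta=0$. In both cases $\rho$
lies in the same kernel and $\dd C_i(\rho)=0$. Thus \eqref{eq:curv} reduces to
$2\varepsilon^{3}\sum_i\partial_iC_i/w_i+\varepsilon^{4}\sum_iK_i$.

To compute the first sum, put $\lambda_{ij}=\partial_i\log w_j$ for any two
different indices. Differentiating \eqref{eq:CK} gives
\[
2w_jw_k\,\partial_iC_i=\lambda_{ij}(w_i^{2}+w_j^{2}-w_k^{2})
+\lambda_{ik}(w_i^{2}+w_k^{2}-w_j^{2}).
\]
Sum over $i$ and use $\lambda_{ij}+\lambda_{kj}=\rho\log w_j=\beta$. The
coefficient of $w_i^{2}$ in the sum is
\begin{align*}
(\lambda_{ij}+\lambda_{ik})+(\lambda_{ji}+\lambda_{ki})-(\lambda_{jk}+\lambda_{kj})
&=2(\lambda_{ij}+\lambda_{ik})-\beta\\
&=\beta-\partial_i\log(F_{ij}F_{ik}).
\end{align*}
Since $w_i^{2}=2(\det X)^{\beta}e^{-\beta\ell_i}/F_{jk}$, it follows that
\[
2w_1w_2w_3\sum_i\frac{\partial_iC_i}{w_i}
=-\frac{2(\det X)^{\beta}}{F_{12}F_{23}F_{31}}\,\Delta
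=-\frac{(w_1w_2w_3)^{2}}{4(\det X)^{\beta}}\,\Delta .
\]
This proves \eqref{eq:cubic}. If $\Delta\neq0$, the right-hand side of
\eqref{eq:cubic} changes sign at $\varepsilon=0$.
\end{proof}

Curvature of one sign therefore requires $\Delta\equiv0$. For $\beta=0$ this is
the determinantal addition law of the Weierstrass function, whose solutions are
known \cite{braden}. We give a direct argument in that case too, since most of it
is shared with the case $\beta\neq0$.

\begin{proposition}[Solutions of the functional equation]
\label{prop:solve}
Assume $\Delta\equiv0$.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $F=F_\theta+c$ for some $\theta\geq0$ and $c\geq0$.
\item[(ii)] If $\beta\neq0$, then $F$ is $F_\beta$, $\cosh(\beta u)F_{2\beta}$ or
$F_{\beta/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first let two eigenvalues collide. Take $\ell=(h,-h,u)$ with $0<h<|u|$ and put
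$G(u)=e^{\beta u}F(u)$. Then $e^{\beta u}\Delta$ equals
\begin{multline*}
F'(2h)\bigl[G(u-h)-G(u+h)\bigr]-F(2h)\bigl[G'(u-h)+G'(u+h)\bigr]\\
+(\partial_u-\beta)\bigl[F(u-h)F(u+h)\bigr].
\end{multline*}
As $u^{2}F(u)$ is smooth and even, $F(2h)=1/(4h^{2})+c_0+O(h^{2})$ for a constant
$c_0$, and $F'(2h)=-1/(4h^{3})+O(h)$. Up to $O(h^{2})$, the first two terms are
$G'/(2h^{2})+G'''/12$ and $-G'/(2h^{2})-G'''/4-2c_0G'$. Letting $h\to0$ gives
\begin{equation}
G'''+12c_0G'=6\bigl((F^{2})'-\beta F^{2}\bigr),\qquad u\neq0 .
\label{eq:ode}
\end{equation}

(i) Here $G=F$. Two integrations on $(0,\infty)$ give $F''=\tfrac12\Pi'(F)$ and
$(F')^{2}=\Pi(F)$, where $\Pi$ is a cubic with leading coefficient $4$. If
$F'(u_0)=0$ for some $u_0>0$, uniqueness for the second-order equation makes $F$
symmetric about $u_0$. The pole at $0$ would then reappear at $2u_0$, which is
impossible. So $F$ decreases to a limit $c\geq0$. Both $F'$ and $F''$ then have
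limits at infinity, and these must vanish. Hence $c$ is a double root of $\Pi$
and
\[
(F')^{2}=(F-c)^{2}\bigl(4(F-c)+\theta^{2}\bigr),
\]
where the constant $\theta^{2}$ is nonnegative because $F-c$ takes arbitrarily
small positive values. The function $v=(F-c)^{-1/2}$ solves
$v'=(1+\theta^{2}v^{2}/4)^{1/2}$ with $v(0^{+})=0$. Therefore $v^{-2}=F_\theta$.

(ii) The condition $\Delta\equiv0$ is preserved by \eqref{eq:power}, so we may
take $\beta=1$. Put $\alpha=2c_0+\tfrac23$. After multiplication by $e^{-u}$,
equation \eqref{eq:ode} reads
\[
F'''+3F''+(6\alpha-1)F'+(6\alpha-3)F=6\,(e^{-u}F^{2})' .
\]
Since $F$ is even, the odd and even parts hold separately. Integrating the odd
part on $(0,\infty)$, with constant $4\gamma$, we obtain
\begin{align}
F''+(6\alpha-1)F&=6F^{2}\cosh u+4\gamma,\label{eq:odd}\\
3F''+(6\alpha-3)F&=-6F^{2}\cosh u-12FF'\sinh u .\notag
\end{align}
Eliminating $F''$ leaves $F'\sinh u+2F\cosh u=\alpha-\gamma/F$. Now let
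$y=\cosh u$ and $S=y^{2}-1$, and write $F=\Phi(y)/S$. The last equation and
\eqref{eq:odd} become
\begin{gather}
\Phi'=\alpha-\gamma S/\Phi,\qquad \Phi(1)=1,\label{eq:first}\\
S^{2}(\Phi''-4\gamma)+3S(b\Phi-y\Phi')+6y\Phi\,(y-\Phi)=0,\label{eq:second}
\end{gather}
where $b=2\alpha-1$ and primes now refer to $y$. The initial value problem
\eqref{eq:first} is regular, so $\Phi$ is analytic at $y=1$ and is determined by
$(\alpha,\gamma)$. With $t=y-1$ and $m=\alpha b+2\gamma$, it gives
\[
\Phi=1+\alpha t-\gamma t^{2}+\tfrac13\gamma b\,t^{3}-\tfrac14\gamma m\,t^{4}
+O(t^{5}).
\]
The three terms of \eqref{eq:second} then have the following Taylor coefficients.
\[
\begin{array}{lll}
\text{term} & t^{2} & t^{4}\\ \hline
S^{2}(\Phi''-4\gamma) & -24\gamma & \gamma\,(8b-6-12m)\\
3S(b\Phi-y\Phi') & 6m-3\alpha-3 & \gamma\,(2b^{2}-12b+6+6m)\\
6y\Phi\,(y-\Phi) & 6(\gamma+1-\alpha^{2})
& \gamma\,(\tfrac32m-4\alpha b+6b-6\gamma)\\ \hline
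\text{sum} & 3(\alpha-1)b-6\gamma & -\tfrac32\gamma\,(3\alpha b+10\gamma)
\end{array}
\]
Both sums vanish. The first gives $\gamma=\tfrac12(\alpha-1)b$, and the second
then gives $(\alpha-1)\,b^{2}\,(8\alpha-5)=0$. So $(\alpha,\gamma)$ is
$(\tfrac12,0)$, $(1,0)$ or $(\tfrac58,-\tfrac3{64})$. The corresponding solutions
of \eqref{eq:first} are
\[
\Phi=\tfrac12(1+y),\qquad \Phi=y,\qquad
\Phi=\tfrac12z^{2}(z+1)\ \text{ with } z=\cosh(u/2).
\]
For the third, both sides of \eqref{eq:first} equal $(3z+2)/8$. Dividing by $S$
gives $F_1$, $\cosh(u)F_2$ and $F_{1/2}$.
\end{proof}

\section{THE METRICS WITH CURVATURE OF ONE SIGN}
\label{sec:class}

Proposition~\ref{prop:solve} returns the first three rows of
Table~\ref{tab:list} and two further candidates. They are $F_{\beta/2}$ with
$\beta\neq0$, and $F_\theta+c$ with $\beta=0$ and $c>0$. We decide them in turn.

\textbf{The isolated candidate.}
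By \eqref{eq:power} the first candidate reduces to $(2,F_1)$, which is the member
$p=q=-1$. For any diagonal member $p=q$ we have
$w_3=\sqrt2\,|d_1-d_2|(d_1d_2)^{-p/2}$ and
$\partial/\partial s_1=d_1^{\,p}\,\partial/\partial d_1$. By \eqref{eq:curv} the
plane spanned by $\partial_1$ and $e_3$ has curvature
\begin{equation}
-\frac1{w_3}\frac{\partial^{2}w_3}{\partial s_1^{2}}
=\frac{p(p-2)}{4}\,d_1^{\,2p-2}.
\label{eq:diagmember}
\end{equation}

\begin{proposition}[The member $(-1,-1)$]
\label{prop:extra}
For $n=3$ the weight $1/(xy)$ has sectional curvatures of both signs.
\end{proposition}

\begin{proof}
The value \eqref{eq:diagmember} is positive at $p=-1$. For a negative value, fix
$d_2\neq d_3$ and let $d_1\to0$. Then $w_1$ is constant, while $w_2$ and $w_3$
are of exact order $d_1^{1/2}$. The first term of $K_1$ in \eqref{eq:CK} is
therefore $O(d_1^{-2})$. The only variable shared by $w_2$ and $w_3$ is $s_1$, so
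$\nabla\log w_2\cdot\nabla\log w_3\sim\tfrac14d_1^{-4}$. Hence the curvature
$K_1$ of the plane spanned by $e_2$ and $e_3$ tends to $-\infty$.
\end{proof}

\textbf{The deformed candidates.}
At $\beta=0$, adding $c$ to the profile adds $c(x-y)^{2}$ to the weight. This is
the deformation of Cheeger \cite{cheeger} for the action of $O(n)$ by
conjugation. To see it, give $\SPD\times O(n)$ the product of $g^{\phi}$ and the
bi-invariant metric $c^{-1}\norm{\cdot}^{2}$, and let
\begin{equation}
\pi(Y,Q)=QYQ^{\top}.
\label{eq:pi}
\end{equation}
At $(X,I)$ with $X$ diagonal, the differential of $\pi$ sends $(W,A)$ to the
matrix with entries $U_{ij}=W_{ij}+(d_j-d_i)A_{ij}$. Minimizing entry by entry,
the least squared norm of a preimage of $U$ is
$\sum_{i,j}U_{ij}^{2}/\bigl(\phi(d_i,d_j)+c(d_i-d_j)^{2}\bigr)$. By equivariance,
$\pi$ is a Riemannian submersion onto the kernel metric with weight
$\phi+c(x-y)^{2}$.

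O'Neill's formula \cite{oneill} states that $\Rm(U,V)$ in the base equals
$\Rm$ of the horizontal lifts plus $\tfrac34$ of the squared norm of the vertical
part of their bracket. M\"uter \cite{muter} evaluated it for general Cheeger
deformations, which are usually applied to metrics that are already nonnegatively
curved. That is the situation for the log-Euclidean metric. The affine-invariant
metric contributes a negative term, and the question is whether the other terms
can always absorb it.

\begin{proposition}[Reversal of sign]
\label{prop:cheeger}
Let $n\geq3$ and $\phi_c(x,y)=xy+c(x-y)^{2}$.
\begin{enumerate}
\item[(i)] If $0<c<\tfrac13$, both signs of curvature occur.
\item[(ii)] If $c\geq\tfrac13$, the sectional curvatures fill exactly the
interval $[0,\,6c-\tfrac12]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:pi} with the affine-invariant metric on the first factor. The
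vertical space is spanned by the fields $B^{*}=([B,Y],-QB)$ with $B$ skew. The
one-form dual to $B^{*}$ is $\langle B,\eta\rangle$, where
\[
\eta=Y^{-1}\dd Y-\dd Y\,Y^{-1}-c^{-1}Q^{\top}\dd Q .
\]
Work at $(X,I)$ with $X=\diag(d_1,\dots,d_n)$, and write
$\phi_{ij}=\phi_c(d_i,d_j)$. The vectors $H_L=(XLX,\,c[L,X])$ with $L\in\Sym$ are
annihilated by $\eta$, so they are horizontal. The image of $H_L$ has entries
$\phi_{ij}L_{ij}$, so every tangent vector has a lift of this form. Let $U$ and
$V$ be the images of $H_L$ and $H_M$, and define the skew matrices
\[
N=LXM-MXL,\qquad \tilde N=X^{1/2}NX^{1/2},\qquad Z=c\,\bigl[[L,X],[M,X]\bigr].
\]
Note that $\tilde N=[X^{1/2}LX^{1/2},X^{1/2}MX^{1/2}]$. By the standard curvature
formulas for the affine-invariant and bi-invariant metrics, the two factors
contribute $-\tfrac14\norm{\tilde N}^{2}$ and $\tfrac c4\norm{Z}^{2}$.

For the bracket term, the Maurer--Cartan equations give
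\[
\dd\eta(H_L,H_M)=-[LX,MX]-[XL,XM]+Z=Z-XN-NX .
\]
The bracket of horizontal extensions of $H_L$ and $H_M$ has inner product
$-\langle B,\dd\eta(H_L,H_M)\rangle$ with $B^{*}$, and the squared norm of
$B^{*}$ is $\sum_{i,j}B_{ij}^{2}\phi_{ij}/(c\,d_id_j)$. O'Neill's formula
therefore reads
\begin{equation}
4\,\Rm(U,V)=\sum_{i,j}\Bigl[-d_id_jN_{ij}^{2}+cZ_{ij}^{2}
+\frac{3c\,d_id_j}{\phi_{ij}}\bigl(Z_{ij}-(d_i+d_j)N_{ij}\bigr)^{2}\Bigr].
\label{eq:oneill}
\end{equation}

\emph{Both signs.} It suffices to take $n=3$. For real $\nu$ let
\[
X=\diag(1,1,2),\qquad
L=\begin{pmatrix}\nu-1&0&1\\0&1&0\\1&0&0\end{pmatrix},\qquad
M=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.
\]
Then $N_{12}=\nu$ and $Z_{12}=-c$, and the other entries of $N$ and $Z$ above the
diagonal vanish. So $2\Rm(U,V)=-\nu^{2}+c^{3}+3c(c+2\nu)^{2}$. This equals
$4c^{3}$ at $\nu=0$ and $\tfrac49c^{2}(3c-1)$ at $\nu=-2c/3$, which proves (i).

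\emph{Lower bound.} The minimum over $Z_{ij}$ of the summand in
\eqref{eq:oneill} is
\[
\Bigl[\frac{3c(d_i+d_j)^{2}}{\phi_{ij}+3d_id_j}-1\Bigr]d_id_jN_{ij}^{2}
=\frac{2c(d_i-d_j)^{2}+4(3c-1)d_id_j}{\phi_{ij}+3d_id_j}\;d_id_jN_{ij}^{2},
\]
which is nonnegative for $c\geq\tfrac13$. Diagonal $L$ and $M$ give the value
zero.

\emph{Upper bound.} For $c\geq\tfrac13$ we have
$\phi_{ij}\geq\tfrac14(d_i+d_j)^{2}\geq d_id_j$. Hence \eqref{eq:oneill} is at
most
\[
-\norm{\tilde N}^{2}+c\norm Z^{2}+3c\bigl(\norm Z+2\norm{\tilde N}\bigr)^{2}
\leq(12c-1)\bigl(\norm{\tilde N}+\norm Z\bigr)^{2}.
\]
Apply the inequality $\norm{[A,B]}\leq\sqrt2\,\norm A\norm B$ of B\"ottcher and
Wenzel \cite{bw}, valid for all square matrices, to $\tilde N$ and to $Z$. Since
$g(U,U)=\norm{X^{1/2}LX^{1/2}}^{2}+c\norm{[L,X]}^{2}$, Cauchy--Schwarz gives
$\norm{\tilde N}+\norm Z\leq\sqrt2$ for unit vectors $U$ and $V$. Thus
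$\Rm(U,V)\leq6c-\tfrac12$. Equality holds at $X=I$ for an orthonormal pair of
traceless symmetric matrices supported in one $2\times2$ block. The values in
between occur by continuity.
\end{proof}

We can now assemble the classification.

\begin{theorem}[Classification]
\label{thm:main}
Let $n\geq3$ and let $\phi$ be a smooth homogeneous weight with $\phi(1,1)=1$.
The sectional curvature of $g^{\phi}$ on $\SPD$ has one sign if and only if
$(\beta,F)$ appears in Table~\ref{tab:list}. The sign is the one listed there,
and only the metrics in the first row are flat.
\end{theorem}

\begin{proof}
Suppose the curvature has one sign. Then it has one sign for $n=3$, so
$\Delta\equiv0$ by Proposition~\ref{prop:cubic}, and $F$ is one of the profiles
in Proposition~\ref{prop:solve}. By \eqref{eq:power},
Proposition~\ref{prop:extra} excludes $F_{\beta/2}$ for $\beta\neq0$. For
$\theta>0$ the pair $(0,F_\theta+c)$ is the image under \eqref{eq:power} of the
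weight $\phi_{c/\theta^{2}}$, so Proposition~\ref{prop:cheeger}(i) excludes
$0<3c<\theta^{2}$. What remains is the table.

Conversely, the first three rows were treated in Section~\ref{sec:setup}. In the
fourth row the case $\theta>0$ follows from Proposition~\ref{prop:cheeger}(ii).
For $\theta=0$ both factors in \eqref{eq:pi} are nonnegatively curved, hence so
is the base.

The BW and affine-invariant metrics are not flat, which covers the second and
third rows. In the fourth row $w_3$ is a bounded nonconstant function of
$\ell_1-\ell_2>0$. Its Hessian cannot vanish identically, so \eqref{eq:curv}
shows that the metric is not flat.
\end{proof}

The hypothesis $n\geq3$ is needed. For $n=2$ only the first term of
\eqref{eq:curv} is present, with the single function $w_3$, whose Hessian has
rank at most one. By \eqref{eq:diagmember}, every diagonal member then has
curvature of one sign. It is nonpositive for $0\leq p\leq2$ and nonnegative
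otherwise.

\section{CONSEQUENCES}
\label{sec:cons}

We now read the classification on the $(p,q)$ family and on two other families of
kernel metrics.

\subsection{The members with curvature of one sign}

\begin{corollary}[Nine points]
\label{cor:pq}
For $n\geq3$ the member $(p,q)$ has curvature of one sign if and only if
$p,q\in\{0,1,2\}$. Up to exchanging $p$ and $q$, the members $(0,0)$ and $(2,2)$
are flat, $(1,1)$ is nonpositively curved, and $(1,0)$, $(2,1)$ and $(2,0)$ are
nonnegatively curved.
\end{corollary}

\begin{proof}
Compare \eqref{eq:pqprofile} with Table~\ref{tab:list}, continuing the profiles
to complex $u$. Every $F_\theta$ is the square of a meromorphic function, while
the zeros of $\cosh$ are simple.

In the first and third rows $F=F_\theta$ for some $\theta$, which forces $a=0$
and then $|\theta|=1$. This gives $\beta=\pm1$ in the first row and $\beta=0$ in
the third, that is $(0,0)$, $(2,2)$ and $(1,1)$. In the second row
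$\cosh(au/2)/\cosh(\beta u)$ must be a square, so $a=2|\beta|$. Then
$F_1=F_{2\beta}$, so $\beta=\pm\tfrac12$ and $a=1$, which gives $(1,0)$ and
$(2,1)$. In the fourth row $r=2$ and $F$ has a finite positive limit at infinity,
so $a=2$. This is $(2,0)$, whose profile $F_1+\tfrac12$ does belong to that row.
\end{proof}

The member $(2,0)$ deserves a comment. Its weight is
$\tfrac12(x^{2}+y^{2})=\phi_{1/2}$, so its curvature lies in $[0,\tfrac52]$
whatever $n$ is. It is complete, being the base of a Riemannian submersion from a
complete manifold. It is the only complete member with nonnegative curvature,
because for $r\neq2$ one end of the ray $tI$ has finite length. Projecting
horizontal geodesics through \eqref{eq:pi} gives its exponential map, and that of
every $\phi_c$,
\[
\operatorname{Exp}_X(U)=e^{c[L,X]}\,X\,e^{LX}\,e^{-c[L,X]},\qquad
U=(1-2c)XLX+c\,(X^{2}L+LX^{2}).
\]
Up to scale, $\phi_{1/2}$ is the full-rank case of the metric that Vandereycken
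et al.\ \cite{vav} obtain from a right-invariant metric on $GL(n)$. Its
completeness and closed-form geodesics are due to them. To our knowledge the sign
of its curvature was not known.

\subsection{The members with a curvature bound}

Many convergence results ask only for a bound on the curvature. The next
proposition and Corollary~\ref{cor:pq} together decide when a member has one.

\begin{proposition}[Curvature bounds]
\label{prop:bounds}
Let $n\geq3$ and consider the member $(p,q)$.
\begin{enumerate}
\item[(i)] If $p+q\neq2$, the curvature is bounded below only if it is
nonnegative, and bounded above only if it is nonpositive.
\item[(ii)] If $p+q=2$, the curvature is bounded when $|p-q|\leq2$, and unbounded
in both directions when $|p-q|>2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The map $X\mapsto tX$ pulls $g$ back to $t^{2\beta}g$. The curvatures at $tX$
are therefore $t^{-2\beta}$ times those at $X$, and $\beta\neq0$.

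(ii) Put $\tau=(2-a)/4$. By \eqref{eq:pqprofile}, for $u>0$,
\[
1/F(u)=e^{2\tau u}f(u),\qquad f(u)=\frac{2(1-e^{-u})^{2}}{1+e^{-au}} .
\]
On $[1,\infty)$ the functions $f$ and $1/f$ are bounded, as is each derivative of
$f$.

\emph{The case $\tau<0$.} Take $n=3$ and $\ell=(3u,2u,0)$ with $u\to\infty$. Then
$w_3$, $w_1$ and $w_2$ have exact orders $e^{\tau u}$, $e^{2\tau u}$ and
$e^{3\tau u}$, and each $\nabla\log w_i$ stays bounded. By \eqref{eq:CK},
$K_1\sim w_3^{2}/(4w_1^{2}w_2^{2})\to+\infty$ and $K_3\sim-3K_1\to-\infty$.

\emph{The case $\tau\geq0$.} We construct a chart with uniform bounds at each
$D=\diag(e^{\ell_1},\dots,e^{\ell_n})$ with $\ell_1\geq\dots\geq\ell_n$. Cut the
indices into consecutive blocks at every gap $\ell_i-\ell_{i+1}>1$, and let
$\ell_I$ be the largest value in block $I$. Write
\[
X=e^{B}\Bigl(\bigoplus_I e^{\ell_I}e^{S_I}\Bigr)e^{-B},\qquad
B_{IJ}=e^{-\tau|\ell_I-\ell_J|}H_{IJ},
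\]
where the $S_I$ are symmetric and $H$ is skew with zero diagonal blocks. The
point $D$ corresponds to $H=0$ and to diagonal $S_I$ with entries in $[-n,0]$.
Let $\Xi_{IJ}=e^{\tau|\ell_I-\ell_J|}(e^{-B}\dd e^{B})_{IJ}$, and let $T_{IJ}$ be
the self-adjoint operator $W\mapsto S_IW-WS_J$. As in \eqref{eq:polar}, and using
$r=2$,
\[
g=\sum_I\bigl\lVert\dd e^{S_I}+[\Xi_{II},e^{S_I}]\bigr\rVert_{I}^{2}
+2\sum_{I<J}\bigl\langle\Xi_{IJ},\,
e^{2\tau T_{IJ}}f(\ell_I-\ell_J+T_{IJ})\,\Xi_{IJ}\bigr\rangle ,
\]
where $\norm{\cdot}_I$ is the norm of $g^{\phi}$ at $e^{S_I}$.

Expand $e^{-B}\dd e^{B}=\dd B-\tfrac12[B,\dd B]+\cdots$. Since $\tau\geq0$, the
triangle inequality shows that each term in the $(I,J)$ block carries a factor at
most $e^{-\tau|\ell_I-\ell_J|}$. So $\Xi=\dd H$ at $H=0$, and its Taylor
coefficients in $H$ are bounded independently of $D$. At the base point the
$T_{IJ}$ are uniformly bounded, and for $I<J$ the spectrum of
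$\ell_I-\ell_J+T_{IJ}$ lies in $[1,\infty)$. Hence, in the coordinates $(S,H)$,
the metric, its inverse and its first two derivatives at the base point are
bounded independently of $D$. So is the curvature.
\end{proof}

Li et al.\ \cite{li} recommend the diagonal member $p=q=r/2$ with a fitted
exponent $r$. For $n\geq3$ its curvature is unbounded in both directions unless
$r$ is exactly $0$, $2$ or $4$. This leaves their local analysis untouched. It
means that a curvature-based guarantee for any other exponent needs a bound on
the spectrum of the iterates, or some similar restriction.

\subsection{Two other families}

The mixed-power-Euclidean metric with real parameters $(\alpha_1,\alpha_2)$ has
$\beta=(\alpha_1+\alpha_2)/2$ and $F=(F_{\alpha_1}F_{\alpha_2})^{1/2}$
\cite{tp-mixed}. It is power- or log-Euclidean when $\alpha_1=\alpha_2$, and
power-affine when $\alpha_1=-\alpha_2\neq0$. The following proves the
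experimental finding of Thanwerdas and Pennec for every $n\geq3$.

\begin{corollary}[Mixed-power-Euclidean metrics]
For $n\geq3$ and $|\alpha_1|\neq|\alpha_2|$, the mixed-power-Euclidean metric has
sectional curvatures of both signs, unbounded in both directions.
\end{corollary}

\begin{proof}
Suppose the metric is in Table~\ref{tab:list}. The function $1/F$ is entire,
which excludes the second row, and $F$ tends to zero at infinity, which excludes
the fourth. So $F_{\alpha_1}F_{\alpha_2}=F_\theta^{2}$ for some $\theta$. The
expansion $\log(u^{2}F_\theta)=-\theta^{2}u^{2}/12+\theta^{4}u^{4}/1440+\cdots$
gives $\alpha_1^{2}+\alpha_2^{2}=2\theta^{2}$ and
$\alpha_1^{4}+\alpha_2^{4}=2\theta^{4}$. Thus $\alpha_1^{2}=\alpha_2^{2}$, a
contradiction. Both signs therefore occur. Since $\beta\neq0$, the scaling in
the proof of Proposition~\ref{prop:bounds}(i) makes them unbounded.
\end{proof}

Let $\mathcal D_n$ be the positive-definite Hermitian matrices of trace one, with
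the Hermitian version of \eqref{eq:kernel}. The monotone metrics of Petz
\cite{petz} come from weights of degree one. Among them are the Bures weight
$\tfrac12(x+y)$ and the Wigner--Yanase weight $\tfrac14(\sqrt x+\sqrt y)^{2}$.
Lesniewski \cite[Theorem~1.2]{les} shows that only the latter has bounded
curvature when $n\geq3$. The classification says in which directions the bound
fails, and it does not use monotonicity.

\begin{corollary}[Density matrices]
Let $\phi$ have degree one and be neither the Bures nor the Wigner--Yanase
weight. For $n\geq3$ the sectional curvature of $\mathcal D_n$ takes values on
both sides of $\tfrac14$. For $n\geq4$ it is unbounded both above and below.
\end{corollary}

\begin{proof}
The real density matrices are the fixed points of complex conjugation, so they
are totally geodesic and we may restrict to them. Writing $X=(v/2)^{2}\varrho$
with $\tr\varrho=1$ turns $g^{\phi}$ into the cone metric
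$\dd v^{2}+(v/2)^{2}g_{\mathcal D}$. Its curvature tensor vanishes in the radial
direction. At trace one, a plane of curvature $\tfrac14+\kappa$ for
$g_{\mathcal D}$ has curvature $\kappa$ in the cone. The two excluded weights are
the only entries of Table~\ref{tab:list} with $\beta=\tfrac12$, so $\kappa$ takes
both signs.

For $n\geq4$ we shrink a block, as in \cite{les}. Take such a plane at
$\varrho\in\mathcal D_3$ and place it in the upper block at
$t\varrho\oplus\frac{1-t}{n-3}I_{n-3}$. It is tangent to $\mathcal D_n$, and its
curvature in the cone is $\kappa/t$. Its curvature in $\mathcal D_n$ is therefore
$\tfrac14+\kappa/t$, and we let $t\to0$.
\end{proof}

\section{CONCLUSION}

The $(p,q)$ family varies the conditioning of the Hessian continuously, but for
$n\geq3$ its curvature has one sign only at the nine points with
$p,q\in\{0,1,2\}$. The cause is homogeneity, which turns a sign condition into a
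functional equation and leaves only the four rows of Table~\ref{tab:list} among
all homogeneous kernel metrics. One of the rows consists of complete metrics of
nonnegative curvature, and it contains the member $(2,0)$, whose curvature bound
does not depend on $n$. The cubic obstruction does not apply to weights that are
not homogeneous, and we leave their classification open.

\end{document}
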